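# The Critical Dimension of Backfitting for Quantile Additive Trend Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile additive trend filtering is computed by backfitting. The check loss is not differentiable, so backfitting can stop at a blockwise minimum that does not minimize the objective. This paper determines, up to logarithmic factors, how inaccurate such a point can be. For order $r$, penalty $\lambda$ and $d$ independent covariates, the answer depends on how $d^{3/2}$ compares with $m=n(\lambda/n)^{1/r}$. Below this threshold, all blockwise minima with bounded excess objective are consistent, with no moment conditions on the errors. Above it, inconsistent ones exist with probability tending to one, although the global minimizer remains accurate. For piecewise constant components under the usual tuning, the worst error jumps from the optimal rate $dn^{-2/3}$ to a constant at $d\approx n^{2/9}$, and a larger penalty reduces it only to $d^{5/2}/n$.

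**Keywords:** total variation, nonparametric quantile regression, backfitting, phase transition.

## 1 INTRODUCTION

Additive trend filtering fits a sum of univariate piecewise polynomials. It adapts to inhomogeneous smoothness and attains minimax rates under squared loss (Sadhanala and Tibshirani, 2019). Zhang, Ritscher and Madrid Padilla (2023) introduced its robust counterpart, quantile additive trend filtering (QATF). They bounded the error of an exact minimizer and proposed to compute it by backfitting, which refits one component at a time.

Under squared loss, a point that no single refit can improve is a global minimizer. Under the check loss this implication fails. A zero residual has a whole interval of subgradients, and each component may use a different one to certify its own optimality. Accordingly, the convergence argument in the QATF paper concerns coordinatewise minima, while its risk bounds concern global ones.

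We ask whether this gap matters statistically: *how far from the true quantile function can a fixed point of backfitting be?*

### 1.1 Summary of Contributions

We first bound the error of all blockwise minima in a sublevel set of the objective, including those that are blockwise optimal only up to a tolerance $\lambda$. The bound is the usual one for the minimizer plus a new term, $(d^{3/2}\log n/m)^{2r/(r-1)}$. We then construct blockwise minima that attain this term up to logarithmic factors.

Suppose each component has bounded total variation of order $r$, and take $\lambda=n^{1/(2r+1)}$. The results give the following critical dimensions, up to logarithmic factors. The last column is the classical range for the exact minimizer.

| Order | All have the optimal rate until | All are consistent until | Minimizer is consistent until |
|---|---|---|---|
| $r=1$ | $n^{2/9}$ | $n^{2/9}$ | $n^{2/3}$ |
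| $r=2$ | $n^{8/25}$ | $n^{2/5}$ | $n^{4/5}$ |
| any $r$ | $n^{2r^2/(2r+1)^2}$ | $n^{(4r-2)/(6r+3)}$ | $n^{2r/(2r+1)}$ |

The consistency thresholds are sharp even for exact blockwise minima. For $r\ge2$, sharpness of the optimal-rate threshold uses the tolerance.

The closest statistical analysis of quantile backfitting that we know is that of Lee, Mammen and Park (2010). It treats kernel smoothers in fixed dimension, with a consistent initial estimator and a logarithmic number of iterations. Our upper bound needs neither of the last two restrictions and lets $d$ grow. Appendix H reviews further work.

## 2 BLOCKWISE MINIMA IN QUANTILE ADDITIVE MODELS

### 2.1 Notations

The order $r\ge1$ and the level $\tau\in(0,1)$ are fixed, while $d$, $\lambda$ and the true function may depend on $n$. Write
$$\Lambda=\log n,\qquad \rho(u)=u(\tau-1\{u<0\}),\qquad \Psi(u)=\min\{|u|,u^2\}.$$
The space of polynomials of degree less than $r$ is $\mathcal P$. Population and sample averages are $P$ and $P_n$. As in the QATF paper, the error is measured by $\Delta_n^2(\delta)=P_n\Psi(\delta)$.

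Positive constants $c,C$ do not depend on $n$, $d$ or $\lambda$. "With high probability" means with probability tending to one, and suprema are understood with outer probability where needed.

### 2.2 Model and Data Description

The pairs $(X^i,Y^i)\in[0,1]^d\times\mathbb R$ are i.i.d., with
$$Y^i=f_0(X^i)+\epsilon^i,\qquad f_0(x)=\sum_{j=1}^df_{0j}(x_j),\qquad \mathbb P(\epsilon^i\le0\mid X^i)=\tau .$$
Put $V_j=TV(f_{0j}^{(r-1)})$ and $V=\sum_jV_j$. Throughout, we work in the usual tuning range
$$\lambda\ge n^{1/(2r+1)},\qquad \lambda(V+d)/n\to0. \tag{1}$$
The quantity $m=n(\lambda/n)^{1/r}$ then satisfies
$$n^{1/3}\le n^{(2r-1)/(2r+1)}\le m\le\min\{n,\lambda^{2r-1}\}. \tag{2}$$

### 2.3 Falling Factorial Representation

Let $x_1<\dots<x_n$ be the sorted values of the $j$th covariate, and let $T_j=\{x_r,\dots,x_{n-1}\}$ be its knots. For $t=x_l\in T_j$, define
$$p_t(x)=\frac1{(r-1)!}\prod_{a=0}^{r-2}(x-x_{l-a}),\qquad h_t(x)=p_t(x)1\{x>t\}.$$
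The space $\mathcal H_j$ consists of the functions $f_j=p+\sum_{t\in T_j}\alpha_th_t$ with $p\in\mathcal P$. Set $J(f_j)=\sum_t|\alpha_t|$.

Every vector of values at the inputs has a unique interpolant in $\mathcal H_j$, and $J$ is the usual trend filtering penalty of that vector (Sadhanala and Tibshirani, 2019, Lemma 1). In terms of divided differences,
$$J(f_j)=(r-1)!\sum_l\big|f_j[x_{l+1},\dots,x_{l+r}]-f_j[x_l,\dots,x_{l+r-1}]\big|. \tag{3}$$
For $f=\sum_jf_j$, the penalized QATF objective is
$$F(f)=\sum_{i=1}^n\rho\big(Y^i-f(X^i)\big)+\lambda J(f),\qquad J(f)=\sum_jJ(f_j).$$

We allow an intercept by leaving the components uncentered. The original formulation imposes $P_nf_j=0$ and has no intercept. Since $\rho(u)=|u|/2+(\tau-1/2)u$, its minimizers do not depend on $\tau$. Remark F.1 extends our construction to that formulation.

### 2.4 Blockwise Minima

Define the excess objective
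$$\mathcal L(f)=\frac1n\Big(F(f)-\sum_i\rho(\epsilon^i)\Big).$$

**Definition 2.1.** Fix any $B>0$. For $\xi\ge0$, let $\mathcal B_\xi$ be the set of $f$ with $\mathcal L(f)\le B$ such that
$$F(f+g)\ge F(f)-\xi\qquad\text{for every } j \text{ and every } g\in\mathcal H_j .$$

Thus $\mathcal B_0$ is the set of fixed points of backfitting in a sublevel set, and $\mathcal B_0\subseteq\mathcal B_\lambda$. Backfitting never increases $\mathcal L$, and $\mathcal L(0)\le P_n|f_0|$. When $P|f_0|$ is bounded, the restriction therefore costs nothing for a run started at zero.

## 3 MAIN RESULTS

The assumptions are stated in Appendix B. The covariates are independent with densities bounded above and below, as in the growing-dimension theory of the QATF paper. The errors may be heteroscedastic and need not have any moments.

### 3.1 An Error Bound for All Blockwise Minima

**Theorem 3.1.** *Suppose (1) and Assumptions B.1 and B.2 hold, and let $Q=d^{3/2}\Lambda/m$. There is $c_*>0$ such that, if $Q\le c_*$, then*
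$$\sup_{f\in\mathcal B_\lambda}\Delta_n^2(f-f_0)=O_{\rm pr}\Big(\frac{\lambda(V+d)}n+Q^{2r/(r-1)}\Big).$$
*For $r=1$ the second term is absent.*

**Remark.** With $V\lesssim d$ and $\lambda=n^{1/(2r+1)}$, the first term is $dn^{-2r/(2r+1)}$. We call this the optimal rate, since it is minimax for squared error under Gaussian noise (Sadhanala and Tibshirani, 2019). Global minimizers satisfy the bound with the first term alone, whatever the value of $Q$ (Appendix D).

### 3.2 Lower Bounds for a Growing Dimension $d$

**Theorem 3.2.** *Suppose (1) and Assumption B.3 hold with $f_0=0$, and let $\underline Q=d^{3/2}/(m\Lambda^6)$. The following statements hold with high probability.*

*(a) If $\underline Q\ge1$, then some $f\in\mathcal B_0$ has $\Delta_n^2(f-f_0)\ge c$.*

*(b) If $r\ge2$ and $\sigma^2:=\underline Q^{2r/(r-1)}$ lies in $[\lambda d/n,1]$, then some $f\in\mathcal B_\lambda$ has $\Delta_n^2(f-f_0)\ge c\sigma^2$. If also $\sigma^2\ge d^{-(r-1)/r}$, then $f$ can be taken in $\mathcal B_0$.*

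**Remark.** The theorem covers uniform covariates with Gaussian, Student or Cauchy errors. The failure is thus a property of typical samples from a benign model. The table in Section 1.1 follows by setting $m=n^{(2r-1)/(2r+1)}$ and solving
$$(d^{3/2}/m)^{2r/(r-1)}=dn^{-2r/(2r+1)}\qquad\text{and}\qquad d^{3/2}=m.$$

### 3.3 The Effect of a Larger Penalty

For $r=1$ we have $m=\lambda$, so the inconsistent fixed points disappear once $\lambda$ exceeds a constant multiple of $d^{3/2}\Lambda$. The bias that this introduces cannot be avoided.

**Theorem 3.3.** *Let $r=1$, $d\ge n^{2/9}\Lambda^5$ and $d^{5/2}\Lambda/n\to0$, and suppose Assumption B.3 holds.*

*(a) If $V\le d$ and $\lambda=d^{3/2}\Lambda/c_*$, then $\sup_{f\in\mathcal B_0}\Delta_n^2(f-f_0)=O_{\rm pr}(d^{5/2}\Lambda/n)$.*

*(b) For every deterministic $\lambda$ with $n^{1/3}\le\lambda=o(n/d)$, there is $f_0$ with $V\le d$ such that, with high probability,*
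$$\sup_{f\in\mathcal B_0}\Delta_n^2(f-f_0)\ge c\,\frac{d^{5/2}}{n\Lambda^6}.$$

## 4 BACKFITTING ALGORITHM

If ordinary backfitting converges, its limit is a blockwise minimum by continuity of $F$. The tolerance in Theorem 3.1 also gives a guarantee that does not presuppose convergence.

**Algorithm 1.** Start from $f=0$ and cycle through $j=1,\dots,d$. Fit univariate quantile trend filtering to the $j$th partial residual, and accept the new component if it lowers $F$ by more than $\lambda$. Stop after a cycle with no accepted update.

**Corollary 4.1.** *Suppose the conditions of Theorem 3.1 hold and $P|f_0|=O(1)$. Then Algorithm 1 stops after $O_{\rm pr}(n/\lambda)$ accepted updates, and its output satisfies the bound of Theorem 3.1.*

*Proof.* We have $\mathcal L(0)=O_{\rm pr}(1)$, and $\min\mathcal L\ge-o_{\rm pr}(1)$ by Lemma C.4. Each accepted update lowers $\mathcal L$ by more than $\lambda/n$. On the event $\mathcal L(0)\le B$ the output lies in $\mathcal B_\lambda$, and $B$ is arbitrary. ∎

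## 5 CONCLUSION

The gap between blockwise and global minima of QATF is statistically harmless up to a polynomial number of covariates. It becomes harmful well before the estimation problem itself becomes hard.

Our lower bounds concern the worst fixed point, and they do not show that a run started at zero reaches it. Three other questions remain open: the exact logarithmic factors, dependent covariates, and, for $r\ge2$, the precise dimension at which $\mathcal B_0$ loses the optimal rate.

## References

Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Ghoshal, D. and Chatterjee, S. (2026). An exact pointwise characterization for total variation denoising in quantile regression. arXiv:2605.01237.

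Kim, S. and Basu, S. (2025). A pathwise coordinate descent algorithm for LASSO penalized quantile regression. arXiv:2502.12363.

Lee, Y. K., Mammen, E. and Park, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. *Ann. Statist.* 38.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity. *J. Mach. Learn. Res.* 16.

Madrid Padilla, O. H. and Chatterjee, S. (2022). Risk bounds for quantile trend filtering. *Biometrika* 109.

Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* 85.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.

Mendelson, S. (2015). Learning without concentration. *J. ACM* 62.

Naik, Z. and Kundu, D. (2026). Coordinate descent algorithm for least absolute deviations regression. arXiv:2603.19336.

Sadhanala, V. and Tibshirani, R. J. (2019). Additive models with trend filtering. *Ann. Statist.* 47.

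Tseng, P. (2001). Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.* 109.

Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.* 10.

Wu, T. T. and Lange, K. (2008). Coordinate descent algorithms for lasso penalized regression. *Ann. Appl. Stat.* 2.

Zhan, H. (2026). Online quantile regression for nonparametric additive models. arXiv:2604.08969.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.

Zhang, Z., Ritscher, K. and Madrid Padilla, O. H. (2023). Quantile additive trend filtering. arXiv:2310.11711.

---

# Appendix

## A PROOF TECHNIQUES AND SKETCH

**Step 1.** A blockwise minimum satisfies the usual basic inequality up to a remainder supported on nearly interpolated observations. To count these, we round each component to a piecewise polynomial, independently and without bias. The $d$ rounding errors then add up like $\sqrt d$, which produces the exponent $3/2$. The rounding is Maurey's sampling method in stratified form (Makovoz, 1996), on a partition of the type used by Birman and Solomjak (1967).

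**Step 2.** For the lower bound, we start from an oscillating additive function and let $Z$ index the observations in a thin band around it. If these were interpolated, their free subgradients would give each component its own optimality certificate.

**Step 3.** A separation argument gives a perturbation that interpolates $Z$. It preserves the signs of all other residuals and of all knot coefficients, so the certificates remain valid. This step adapts the quotient property from compressed sensing (Wojtaszczyk, 2010), with an estimate in the style of Mendelson (2015).

We use two standard inequalities.

*Contraction with an offset* (Meir and Zhang, 2003). If the $\phi_i$ are 1-Lipschitz, $H$ is any function and the $\varsigma^i$ are independent random signs, then
$$\mathbb E\sup_z\Big[\sum_i\varsigma^i\phi_i(z_i)-H(z)\Big]\le\mathbb E\sup_z\Big[\sum_i\varsigma^iz_i-H(z)\Big].$$

*Relative deviation* (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets has at most $S$ traces on any $2n$ points. With probability at least $1-\alpha$, all its members satisfy
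$$P_nA\le2PA+4n^{-1}\log(4S/\alpha).$$

## B ASSUMPTIONS

**Assumption B.1.** The coordinates of $X^i$ are independent, with densities on $[0,1]$ lying between two fixed positive constants.

**Assumption B.2.** The conditional density $\pi(u\mid x)$ of the error satisfies $\pi(u\mid x)\le\bar\pi/(1+|u|)$ for all $u$, and $\pi(u\mid x)\ge\underline\pi$ for $|u|\le u_0$. Here $\bar\pi,\underline\pi,u_0$ are fixed positive constants.

The upper bound holds for every bounded unimodal density and implies no moment condition.

**Assumption B.3.** The inputs are uniform on $[0,1]^d$. The errors are independent of the inputs and have a fixed, positive, continuous density satisfying Assumption B.2.

## C SUPPLEMENTARY LEMMAS FOR THEOREM 3.1

All intervals in partitions are open on the left and closed on the right. Put $w=\Lambda^2/n$. With high probability, every interval of length $w$ contains at least $r$ values of each covariate, and we work on this event.

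An *atom with knot $t$* is a function $p(x)1\{x>t\}$, where $p$ has degree $r-1$, leading coefficient $1/(r-1)!$ and all roots in $[t-w,t]$. Let $|g|_*$ be the infimum of the total mass of $|\alpha|$ over representations
$$g=p+\int h\,d\alpha(h),$$
where $p\in\mathcal P$ and $\alpha$ is a signed measure on atoms. This seminorm does not depend on the data. Falling factorials and truncated powers are both atoms, so $|f_j-f_{0j}|_*\le J(f_j)+V_j$.

Write an additive function as $\delta=\sum_{j=0}^d\delta_j$, where $\delta_0$ is constant and $P\delta_j=0$ for $j\ge1$. Define
$$|\delta|_*=\sum_j|\delta_j|_*,\qquad D(\delta)=P\Psi(\delta)+\frac\lambda n|\delta|_*,\qquad M_\delta=\rho(\epsilon-\delta(X))-\rho(\epsilon).$$
We have $\mathbb E[M_\delta\mid X]=\int_0^{\delta(X)}(\mathbb P(\epsilon\le z\mid X)-\tau)\,dz$. Hence, as in Madrid Padilla and Chatterjee (2022), there is $c_1\in(0,1/2]$ with
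$$2c_1P\Psi(\delta)\le PM_\delta\le\bar\pi P\delta^2. \tag{4}$$
Set $B'=1+(B+1)/c_1$ and
$$\mathcal G=\{\delta:\ P|\delta|+\lambda|\delta|_*/n\le B'\}.$$

The function $\Psi$ is within a factor 2 of a convex function, so Jensen's inequality holds for it up to that factor. Also, $\Psi(u+v)\le4\Psi(u)+4\Psi(v)$.

**Lemma C.1** (A Rosenthal-type bound). *For $\delta\in\mathcal G$, we have $\sum_{j=0}^dP\Psi(\delta_j)\le CP\Psi(\delta)$.*

*Proof.* Let $X'$ be an independent copy of $X$, and let $\varphi_j\in[0,1]$ be the characteristic function of $\delta_j(X_j)-\delta_j(X'_j)$. For $0\le s\le s_0=1/(4B')$ we have $\prod_j\varphi_j(s)\ge1-2B's\ge1/2$. Therefore
$$\sum_j(1-\varphi_j(s))\le-\log\prod_j\varphi_j(s)\le2\Big(1-\prod_j\varphi_j(s)\Big).$$
Integrate against $s^{-2}$, using $\int_0^{s_0}(1-\cos su)s^{-2}ds\asymp\Psi(u)$. This gives the claim for the symmetrized variables. Jensen's inequality removes the symmetrization and also handles $\delta_0$. ∎

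**Lemma C.2** (Local bounds and rounding). *Let $g=p+\int h\,d\alpha$, and let $\alpha_I$ be the mass under $|\alpha|$ of the atoms whose knot lies in the interior of $I$.*

*(a) If $|I|\ge w$, then*
$$\sup_I|g|+TV_I(g)\le C\Big(|I|^{-1}\int_I|g|+|I|^{r-1}\alpha_I\Big).$$

*(b) For an integer $1\le K\le1/w$, there is a random function $\tilde g$ with at most $4K$ pieces, each in $\mathcal P$, such that $\mathbb E\tilde g=g$ and $\|\tilde g-g\|_\infty\le C|g|_*K^{-r}$.*

*Proof.* Atoms with knots outside the interior of $I$ are polynomials on $I$. The others have supremum and variation at most $(|I|+w)^{r-1}$ on $I$. Equivalence of norms on $\mathcal P$ gives (a).

For (b), take a representation of mass at most $2|g|_*$. Cut $(0,1]$ at the multiples of $1/K$ and at the $K$-quantiles of the knots under $|\alpha|$. This gives at most $2K$ intervals, each with $|I|\le1/K$ and $\alpha_I\le2|g|_*/K$. On each $I$, replace the integral over the interior atoms by $\pm\alpha_Ih$. Here $h$ is one interior atom drawn from $|\alpha|/\alpha_I$, and the sign is that of $\alpha$ at $h$. ∎

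**Lemma C.3** (Empirical process). *Let $\phi(e,\cdot)$ be 2-Lipschitz with $\phi(e,0)=0$. For each fixed $\theta>0$,*
$$\sup_{\delta\in\mathcal G}\Big\{\big|(P_n-P)\phi(\epsilon,\delta(X))\big|-\theta D(\delta)\Big\}=O_{\rm pr}\big(dn^{-2r/(2r+1)}\big).$$

*Proof.* Let $k=\lceil n^{1/(2r+1)}\rceil$. Treat the two signs separately, and note that each supremum is nonnegative. Apply Markov's inequality, symmetrization, contraction and Lemma C.1, absorbing $\delta_0$ into $\delta_1$. It then suffices to show, for one covariate and every $\theta>0$, that
$$\mathbb E\sup_{\|g\|_\infty\le Cn}\Big[\sum_i\varsigma^ig(X_j^i)-\theta\Big(n\int\Psi(g)+\lambda|g|_*\Big)\Big]\le C_\theta k. \tag{5}$$
The restriction on $\|g\|_\infty$ comes from Lemma C.2(a).

Let $W_I$ be the largest absolute sum of the signs over a subinterval of $I$. Put $S_I=W_I/\sqrt{n|I|}$ and $g_I=|I|^{-1}\int_I|g|$. Summation by parts and Lemma C.2(a) give
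$$\Big|\sum_{X_j^i\in I}\varsigma^ig(X_j^i)\Big|\le CW_I\big(g_I+|I|^{r-1}\alpha_I\big).$$

Let $\theta'$ be a small multiple of $\theta$. Start from $k$ equal intervals, and repeatedly bisect any interval with $W_I|I|^{r-1}>\theta'\lambda$. Since $\lambda k^{r-1/2}\ge\sqrt n$, an interval at depth $l$ is bisected only if $S_I>\theta'2^{l/2}$.

By the Chernoff and maximal Hoeffding inequalities, with probability at least $1-n^{-2}$ we have $S_I\le C\sqrt\Lambda$ at all depths with $2^l\le\Lambda^2$. The complementary event contributes $O(1)$ to (5). On this event, bisection stops within those depths, and every final interval has $W_I\le\theta'n|I|$. Considering $g_I\ge1$ and $g_I<1$ separately, we get
$$W_Ig_I\le\theta'n|I|\Psi(g_I)+S_I^2/\theta'\le2\theta'n\int_I\Psi(g)+S_I^2/\theta'.$$

The supremum in (5) is therefore at most $C_\theta\sum S_I^2$, summed over the final intervals. A child has $S_I^2$ at most twice that of its parent, and $\mathbb ES_I^6\le C$ by the Doob and Khintchine inequalities. The expected sum is thus at most
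$$Ck+C\sum_{l\ge0}k2^l(\theta'2^{l/2})^{-4}\le C_\theta k.\qquad∎$$

**Lemma C.4** (Localization). *With high probability, every $f$ with $\mathcal L(f)\le B$ has $\delta=f-f_0\in\mathcal G$. Uniformly over these $f$,*
$$\mathcal L(f)\ge c_1D(\delta)-\frac{\lambda V}n-O_{\rm pr}\Big(\frac{\lambda d}n\Big),\qquad \Delta_n^2(\delta)\le2D(\delta)+O_{\rm pr}\Big(\frac{\lambda d}n\Big).$$

*Proof.* The function $\mathcal L^*(\delta)=P_nM_\delta+\lambda|\delta|_*/n$ is convex, vanishes at zero, and is at most $\mathcal L(f)+\lambda V/n$. By (4) and Lemma C.3, $\mathcal L^*\ge c_1D-O_{\rm pr}(\lambda d/n)$ on $\mathcal G$.

On the boundary of $\mathcal G$ we have $D\ge B'-1$, so $\mathcal L^*\ge B+1-o_{\rm pr}(1)$. Convexity extends this bound to all $\delta\notin\mathcal G$. The last assertion is Lemma C.3 with $\phi=\Psi$. ∎

**Lemma C.5** (Counting). *With high probability, the following holds for all integers $d\le K\le n^2$ and all $\gamma,a>0$. Let $g=\sum_{j=0}^dg_j$, where $g_0$ is constant and $g_1,\dots,g_d$ have at most $K$ pieces in total, each in $\mathcal P$. Put*
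$$A=\{|\epsilon-g(X)|\le\gamma\},\qquad N=\#\{j:|g_j(X_j)|>a\}.$$
*Then*
$$P_nA\le2PA+\frac{CK\Lambda}n,\qquad P_n[1_AN]\le2P[1_AN]+C(PN+\Lambda)\frac{K\Lambda}n.$$

*Proof.* There are at most $n^{CK}$ ways of assigning $2n$ points to the pieces. Given an assignment, membership in $A\cap\{N\ge l\}$ is determined by the signs of $O(nd)$ affine functions of $O(K)$ parameters. These sets therefore have at most $n^{CK}$ traces.

Apply the relative deviation inequality with $\alpha=n^{-K}$. Taking $l=0$ gives the first claim. Summing over $1\le l\le l_0=\lceil2PN+2\Lambda\rceil$ gives the second claim with $\min\{N,l_0\}$ in place of $N$.

It remains to bound $\sum_i(N(X^i)-l_0)_+$. The sets $\{|g_j|>a\}$, $j\ge1$, consist of $O(K)$ intervals in total. Enlarge them to have endpoints in $n^{-3}\mathbb Z$, and let $N'$ be the resulting count. Then $N\le N'+1$ and $PN'\le PN+1$, so
$$(N-l_0)_+\le(N'-2PN'-\Lambda)_+.$$
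Independence of the covariates gives $Pe^{N'}\le e^{2PN'}$. Hence
$$\mathbb E\exp\Big(\sum_i(N'(X^i)-2PN'-\Lambda)_+\Big)\le(1+1/n)^n\le e.$$
A union bound over the $n^{CK}$ choices of $N'$, and over $K$, bounds the sum by $CK\Lambda$. ∎

**Lemma C.6** (Bounding the remainder). *Let $Q\le1$ and fix $\kappa\in(0,1/16]$. Define*
$$\Gamma_\kappa(\delta)=P_n\sum_{j=0}^d|\delta_j|\,1\{|\epsilon-\delta|\le\kappa|\delta_j|\},\qquad E=D(\delta)+\frac{\lambda d}n.$$
*With high probability, uniformly over $\delta\in\mathcal G$,*
$$\Gamma_\kappa(\delta)\le(C\kappa+o(1))E+C_\kappa QE^{(r+1)/(2r)},$$
*where $C$ does not depend on $\kappa$.*

*Proof.* Note that $E\le C$ and $d\le m^{2/3}$. Put $b=\sqrt{E/d}$ and
$$\bar J=nE/\lambda=E(n/m)^r\ge\max\{d,|\delta|_*\}.$$
Lemma C.1 and Lemma C.2(a) with $|I|=m/n$ give
$$\max_j\|\delta_j\|_\infty\le\bar a:=C(1+nE/m).$$
Let $a$ range over the $O(\Lambda)$ values $b,2b,4b,\dots$ that do not exceed $\bar a$. Put $N_a=\#\{j:|\delta_j|>a\}$ and $\mu_a=PN_{a/2}$. Then
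$$\Gamma_\kappa\le(d+1)b\,P_n\{|\epsilon-\delta|\le2\kappa b\}+\sum_a2a\,P_n\big[N_a1\{|\epsilon-\delta|\le2\kappa a\}\big]. \tag{6}$$
Summing geometric series and using Lemma C.1, we also have
$$\sum_a\Psi(a)\mu_a\le CE,\qquad\sum_aa\mu_a\le CE/b=C\sqrt{dE}. \tag{7}$$

*Rounding.* Fix $a$. Use Lemma C.2(b) to round $\delta_1,\dots,\delta_d$ independently, each to accuracy $\kappa a/\sqrt d$, and keep $\delta_0$ unchanged. This is allowed because each component needs $K\le C_\kappa dn/m\le1/w$. By concavity, the total number of pieces is at most
$$K_a=C_\kappa\big(d+d^{1-1/(2r)}(\bar J/a)^{1/r}\big)\le K_b\le C_\kappa dE^{1/(2r)}n/m. \tag{8}$$

Call the result $\tilde\delta$, and write $\tilde{\mathbb E}$ for expectation over the rounding. At every point, $\tilde\delta$ has mean $\delta$ and variance at most $\kappa^2a^2$. Define
$$A=\{|\epsilon-\tilde\delta|\le4\kappa a\},\qquad\tilde N=\#\{j:|\tilde\delta_j|>3a/4\},$$
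so that $N_a\le\tilde N\le N_{a/2}$. By Chebyshev's inequality, an observation with $|\epsilon-\delta|\le2\kappa a$ belongs to $A$ with probability at least $3/4$. Lemma C.5 now yields
$$P_n\big[N_a1\{|\epsilon-\delta|\le2\kappa a\}\big]\le3\tilde{\mathbb E}P[1_A\tilde N]+C(\mu_a+\Lambda)K_a\Lambda/n. \tag{9}$$
In the same way, $P_n\{|\epsilon-\delta|\le2\kappa b\}\le C\kappa b+CK_b\Lambda/n$.

*The population term.* We claim that
$$\tilde{\mathbb E}P[1_A\tilde N]\le C\kappa\min\{a,1\}\mu_a. \tag{10}$$
For $a\le1$ this follows from $\pi\le\bar\pi$. For $a>1$, condition on a value of $\tilde\delta_j(X_j)$ exceeding $3a/4$ in absolute value. The variable $\tilde\delta-\tilde\delta_j$ is independent of it and has absolute mean at most $2B'+\kappa a$.

If $|\tilde\delta-\tilde\delta_j|\le a/4$, then $A$ confines $\epsilon$ to an interval of length $8\kappa a$ at distance at least $a/4$ from zero. This has probability at most $32\bar\pi\kappa$. By Markov's inequality, the other case contributes at most
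$$\frac{4(2B'+\kappa a)}a\min\{1,8\bar\pi\kappa a\}\le C\kappa.$$
Summing over $j$ proves (10).

*Summation.* Combining (6)–(10) gives
$$\Gamma_\kappa\le C\kappa E+C\sqrt{dE}\,\frac{K_b\Lambda}n+\frac{C\Lambda^2}n\sum_aaK_a.$$
By (8), the middle term is at most $C_\kappa QE^{(r+1)/(2r)}$. The last term is at most
$$\frac{C_\kappa\Lambda^3}n\Big(d\bar a+d^{1-\frac1{2r}}\bar J^{\frac1r}\bar a^{1-\frac1r}\Big)\le C_\kappa\Lambda^3E\Big[\frac1\lambda+\frac dm+\frac{d^{1/(2r)}}\lambda+\frac1n\Big(\frac{dn^2}{m^2}\Big)^{1-\frac1{2r}}\Big].$$
By (2) and $d\le m^{2/3}$, the four terms in brackets are at most
$$\lambda^{-1},\qquad m^{-1/3},\qquad\lambda^{-1/3},\qquad n^{-(2r^2-5r+5)/(6r^2+3r)}.$$
Each is bounded by a negative power of $n$, so the last term is $o(E)$. ∎

## D PROOF OF THEOREM 3.1

Let $\bar f_{0j}\in\mathcal H_j$ interpolate $f_{0j}$ at the inputs. The Hermite–Genocchi formula gives
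$$(r-1)!\,f_{0j}[x_l,\dots,x_{l+r-1}]=\mathbb Ef_{0j}^{(r-1)}\Big(\sum_{a=0}^{r-1}\vartheta_ax_{l+a}\Big),$$
with $\vartheta$ uniform on the simplex. The argument on the right increases with $l$, so (3) implies $J(\bar f_{0j})\le V_j$. In particular $\min\mathcal L\le\lambda V/n$, and Lemma C.4 gives the rate $\lambda(V+d)/n$ for global minimizers.

Now let $f\in\mathcal B_\lambda$. Put $\delta=f-f_0$, $e=\epsilon-\delta(X)$ and $\psi(e)=\tau-1\{e<0\}$. For every $v$,
$$\rho(e+v)-\rho(e)\le\psi(e)v+|v|1\{|e|\le|v|\}.$$
Subtracting the interpolant of $\kappa\delta_j$ from $f$ changes a single block. It replaces $f_j$ by $(1-\kappa)f_j+\kappa\bar f_{0j}$ plus a constant. Blockwise optimality therefore gives
$$-\frac\lambda{\kappa n}\le P_n\big[\psi(e)\delta_j+|\delta_j|1\{|e|\le\kappa|\delta_j|\}\big]+\frac\lambda n\big(V_j-J(f_j)\big).$$
For $j=0$ the same inequality holds without the last term.

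Sum over $j$. Convexity gives $\psi(e)\delta\le-M_\delta$, and so
$$\mathcal L(f)\le\frac{\lambda V}n+\frac{\lambda(d+1)}{\kappa n}+\Gamma_\kappa(\delta).$$
Apply Lemmas C.4 and C.6 with a sufficiently small fixed $\kappa$. Uniformly over $\mathcal B_\lambda$,
$$E\le O_{\rm pr}\big(\lambda(V+d)/n\big)+CQE^{(r+1)/(2r)}.$$
If $r=1$ and $c_*$ is small, the last term is at most $E/2$. If $r\ge2$, Young's inequality bounds it by $E/2+CQ^{2r/(r-1)}$. The last assertion of Lemma C.4 finishes the proof. ∎

## E SUPPLEMENTARY LEMMAS FOR THEOREM 3.2

### E.1 Parameters

In part (a), set $\sigma=1$ and $q=\lceil(m\Lambda^6)^{2/3}\rceil$. In part (b), set $q=d$. Only the first $q$ components will be nonzero. In both parts, (2) and the hypotheses give
$$n^{2/9}\le q\le d,\qquad\sigma^2/q\ge\lambda/n,\qquad m\sigma^{1-1/r}\Lambda^6\asymp q^{3/2}. \tag{11}$$
We call $\sigma\sqrt q\ge q^{1/(2r)}$ the *exact case*. It covers both assertions about $\mathcal B_0$.

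Let $c_0>0$ be a small constant, and let $R$ be a large integer depending only on $r$. Define
$$b=\frac{c_0\sigma}{\sqrt q},\qquad\omega=\Lambda^{4.8r/(r+1)},\qquad\gamma=\omega b,\qquad\eta=\frac\gamma{\sqrt q\,\Lambda^{0.55}},\qquad\zeta=\Lambda^{-0.04}.$$
Here $b$ is the amplitude of a component, $\gamma$ is the half-width of the band, and $\eta$ is the size of the perturbation. Note that $\omega\ge\Lambda^{2.4}$. Next choose
$$L=\lfloor(nb/\lambda)^{1/r}\rfloor,\qquad k\asymp L(\sqrt q/\omega)^{1/r},\qquad\ell\asymp\frac{\Lambda^{1.1}}{n\gamma^2},$$
with $k$ a multiple of $8L$ and $1/\ell$ a multiple of $16RL$. In the exact case put $\ell'=2\ell$. Otherwise take $\ell'\in[w,2w]$ with $1/\ell'$ a multiple of $8RL$.

We have $L\to\infty$, $k/L\to\infty$ and $w=o(\ell)$. The following estimates also show that the divisibility requirements can be met:
$$n\gamma/k\asymp q\Lambda^{-1.2},\qquad\eta k^r=o(bL^r), \tag{12}$$
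$$\omega(L\ell)^r\to0,\qquad\gamma L^{2r}\ell^r\to0\ \text{ if } r\ge2, \tag{13}$$
$$qb(L\ell')^r=o(\gamma). \tag{14}$$

To check (12), substitute $L\asymp b^{1/r}n/m$ and use (11).

For (13), use $b\gtrsim\sqrt{\lambda/n}$. Both quantities are then at most $C\omega^{1-2r}\Lambda^{1.1r}n^{1/2}\lambda^{-r-1/2}$, which tends to zero by (1).

For (14), the left side has order $\gamma\sqrt q(k\ell')^r$. In the exact case, $k\ell'\asymp\Lambda^{2.3}/(\omega\sigma\sqrt q)$. Otherwise, $k\ell'\asymp\gamma\Lambda^{3.2}/q$. Both are $o(q^{-1/(2r)})$.

### E.2 The Starting Function

Let $G$ be the 1-periodic, mean-zero function such that $G^{(r-1)}$ is Lipschitz and, on one period,
$$G^{(r)}=1_{(1/8,3/8]}-1_{(5/8,7/8]}.$$
The maximal intervals on which $G^{(r)}(Lx)=\pm1$ are called *plateaus of sign $\pm$*. Define
$$g(x)=b\sum_{j\le q}G(Lx_j),\qquad\chi(z)=\tau1\{z>\gamma\}-(1-\tau)1\{z<-\gamma\}.$$
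We have $\mathbb E\chi(\epsilon-\mu-g(X))=\tau-\mathbb P(\epsilon\le\mu)+O(\gamma+c_0)$. For small $c_0$, this expectation therefore vanishes at some $\mu$ with $|\mu|\le Cc_0$. Fix such a $\mu$, and put
$$e^i=\epsilon^i-\mu-g(X^i),\qquad Z=\{i:|e^i|\le\gamma\}.$$

For every $j$,
$$|\mathbb E[\chi(e^i)\mid X_j^i]|\le Cb,\qquad\mathbb P(i\in Z\mid X_j^i)\asymp\gamma. \tag{15}$$
Indeed, the first conditional mean is zero for $j>q$. For $j\le q$ it has expectation zero and is a Lipschitz function of $bG(LX_j^i)$. The second statement holds because the error density is bounded, positive and continuous, and $g(X)$ has bounded conditional second moment.

**Lemma E.1** (Certificates). *With high probability, for each $j\le d$ there is $s\in\mathbb R^n$ such that*
$$s^i=\chi(e^i)\ \ (i\notin Z),\qquad|s^i|\le\min\{\tau,1-\tau\}\ \ (i\in Z),\qquad\sum_is^ip(X_j^i)=0\ \ (p\in\mathcal P).$$
*Moreover, the function $u(t)=\sum_is^ih_t(X_j^i)$, $t\in T_j$, has the following properties.*

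*(i) $|u|\le\lambda$ everywhere.*

*(ii) On a plateau of sign $\pm$, we have $\pm u\ge\lambda-C\zeta n\gamma\ell^r$.*

*(iii) When such a plateau is divided into intervals of length $2\ell$, each interval contains a knot with $\pm u=\lambda$.*

*Proof.* Write $x^i=X_j^i$, $\nu=n\gamma\ell$ and $H=\zeta\nu\ell^{r-1}$. By (13), $H=o(\lambda)$. Partition $(0,1]$ into cells $I$ of length $\ell$, and let $\|p\|_I=\sup_I|p|$.

*Concentration.* By (15) and Chernoff's bound, with high probability each of the $2r$ equal parts of each cell contains between $c\nu$ and $C\nu$ points of $Z$. Bernstein's inequality gives, with high probability and for all cells and covariates,
$$\sup_t\Big|\sum_{x^i\in I,\,x^i>t}\chi(e^i)\Big|\le C\big(nb\ell+\sqrt{n\ell\Lambda}+\Lambda\big)\le\zeta\nu.$$
For this bound, first take $t$ on a grid of mesh $1/n$, and then note that each grid interval contains $O(\Lambda)$ inputs. By summation by parts, the same sums weighted by $p\in\mathcal P$ are at most $C\zeta\nu\|p\|_I$.

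*Representing functionals.* Lagrange interpolation at points from alternate parts of $I$ shows that
$$\sum_{i\in Z,\,x^i\in I}p(x^i)^2\ge c\nu\|p\|_I^2\qquad(p\in\mathcal P).$$
Consider a linear functional on $\mathcal P$ that is bounded by $\theta\nu\|p\|_I$. Its Riesz representer for this inner product expresses it as
$$p\mapsto\sum_{i\in Z,\,x^i\in I}s^ip(x^i),\qquad|s^i|\le C\theta. \tag{16}$$

*Properties (i) and (ii).* Let $U_0$ be 1-periodic, equal to $G^{(r)}$ where $G^{(r)}\ne0$, and zero at the integers. Join these levels by affinely rescaled copies of $y\mapsto\int_0^yv^{r-1}(1-v)^{r-1}dv$, $y\in[0,1]$. If $z$ denotes the distance to $\{G^{(r)}\ne0\}$, then
$$1-|U_0|\ge cz^r,\qquad|U_0^{(a)}|\le Cz^{r-a}\quad(1\le a\le r). \tag{17}$$
Put $U(x)=\lambda'U_0(Lx)$, with $\lambda'\in[0,\lambda]$ to be chosen. Its derivatives of orders $0,\dots,r-1$ vanish at $0$ and $1$, and $\ell|U^{(r)}|\le Cnb\ell\le\zeta\nu$.

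By (16), we can choose $|s^i|\le C\zeta$ on $Z$ so that every cell satisfies
$$\sum_{x^i\in I}s^ip(x^i)=(-1)^r\int_IU^{(r)}p\qquad(p\in\mathcal P).$$
Summing over the cells and integrating by parts shows that $s$ is orthogonal to $\mathcal P$. The cell containing $t$ contributes $O(H)$ to $u(t)$, so
$$u(t)=(-1)^r\int_t^1U^{(r)}p_t+O(H)=\sum_{a=0}^{r-1}(-1)^aU^{(a)}(t)\,p_t^{(r-1-a)}(t)+O(H).$$

Here $p_t^{(r-1)}=1$ and $|p_t^{(r-1-a)}(t)|\le Cw^a$. On a plateau the last sum equals $\pm\lambda'$. Elsewhere, (17) and Young's inequality bound its absolute value by
$$\lambda'\Big(1-cz^r+C\sum_{a=1}^{r-1}z^{r-a}(Lw)^a\Big)\le\lambda'\big(1+C(Lw)^r\big)\le\lambda'+CH.$$
Taking $\lambda'=\lambda-C'H$ with $C'$ large gives (i) and (ii).

*Property (iii).* Pair up consecutive cells in each plateau. Use (16) to represent $p\mapsto\nu\ell^{r-1}p^{(r-1)}$ on the right cell of a pair, and its negative on the left cell. The resulting vector $v$ is supported on $Z$, has bounded entries and is orthogonal to $\mathcal P$.

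The function $t\mapsto\sum_iv^ih_t(x^i)$ vanishes outside the pair and is $O(\nu\ell^{r-1})$ inside it. At the last input of the left cell it equals $\nu\ell^{r-1}$. Add $\pm\theta v$ to $s$, increasing $\theta$ from zero until $\pm u$ first reaches $\lambda$ within the pair. By (ii), this happens at some $\theta\le C\zeta$.

The change in $u$ is $O(H)$, and different pairs do not interact. Thus (i) and (ii) persist, and $|s^i|\le C\zeta\to0$ on $Z$. ∎

**Lemma E.2** (Prescribed knots). *Divide the plateaus into intervals of length $\ell'$, and select one knot of $T_j$ in each. Consider functions $\varphi$ such that $\varphi^{(r-1)}$ is Lipschitz and $\varphi^{(r)}$ vanishes off the plateaus. There is a linear map $\Pi_j$ from these functions into $\mathcal H_j$, using only the selected knots, with*
$$\|\Pi_j\varphi-\varphi\|_\infty\le C\ell'^r\|\varphi^{(r)}\|_\infty,\qquad J(\Pi_j\varphi)\le C\|\varphi^{(r)}\|_\infty.$$
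*If $\pm\varphi^{(r)}\ge\|\varphi^{(r)}\|_\infty/2$ on every plateau of sign $\pm$, then each knot coefficient of $\Pi_j\varphi$ has the sign of its plateau.*

*Proof.* Put $p_t^\circ(x)=(x-t)^{r-1}/(r-1)!$. By Taylor's formula, $\varphi$ is a polynomial plus $\int\varphi^{(r)}(t)p_t^\circ(x)1\{x>t\}\,dt$. We keep the polynomial and discretize the integral.

Group the intervals into blocks $I=(y,y+R\ell']$, with parts $I_1,\dots,I_R$ and selected knots $t_1,\dots,t_R$. Identify $p\in\mathcal P$ with the coefficient vector of $z\mapsto(R\ell')^{1-r}p(y+R\ell'z)$. Since $w\le\ell'$, we have $p_{t_a}=p_t^\circ+O(1/R)$ for $t\in I_a$. Hence $R^{-1}\sum_ap_{t_a}p_{t_a}^\top$ is within $O(1/R)$ of a fixed positive definite matrix. These implied constants depend only on $r$.

We seek coefficients satisfying
$$\sum_a\alpha_ap_{t_a}=\int_I\varphi^{(r)}(t)p_t^\circ\,dt.$$
The choice $\alpha_a=\int_{I_a}\varphi^{(r)}$ leaves a defect of size $O(\ell'\|\varphi^{(r)}\|_\infty)$. The minimum-norm correction is linear in $\varphi$ and changes each coefficient by $O(\ell'\|\varphi^{(r)}\|_\infty/R)$. For large $R$, this gives the sign assertion and the bound on $J$.

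After the correction, the discretization error of the block vanishes on both sides of $I$. Within $I$ it is at most $C(R\ell')^r\|\varphi^{(r)}\|_\infty$. ∎

Fix a nonzero smooth function $\phi$ that is supported in $[0,1]$, is odd about $1/2$, and satisfies $|\phi|\le1$. Put $\phi_l(x)=\phi(kx-l)$ for those $l$ such that $(l/k,(l+1)/k]$ lies in a plateau. Let $A$ be the matrix with entries $A_{i,(j,l)}=\phi_l(X_j^i)$, $j\le q$.

**Lemma E.3** (Interpolation capacity). *With high probability, every $v\in\mathbb R^n$ satisfies*
$$\eta\|A^\top v\|_1\ge2\gamma\|v_Z\|_1-\tfrac\gamma2\|v\|_1.$$

*Proof.* By (12), (15) and Chernoff's bound, two properties hold with high probability. Each column of $A$ has at most $Cq\Lambda^{-1.2}$ nonzero entries in the rows $Z$, and each row has $\ell_1$ norm at least $cq$. The Cauchy–Schwarz inequality then gives, for all $v$,
$$S(v):=\sum_{j,l}\Big(\sum_iv_i^2A_{i,(j,l)}^2\Big)^{1/2}\ge c\sqrt q\,\Lambda^{0.6}\|v_Z\|_1. \tag{18}$$

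The next step does not involve $Z$. Condition on each $X_j^i$ up to reflection about the midpoint of its cell of length $1/k$, and write $\mathbb E'$ for the conditional expectation. The entries of $A$ then have fixed magnitudes and independent symmetric signs. Khintchine's inequality gives $\mathbb E'\|A^\top v\|_1\ge cS(v)$.

Symmetrize over the conditionally independent columns and apply contraction. Each row has at most $q$ nonzero entries, so
$$\mathbb E'\sup_{\|v\|_1\le1}\big(\mathbb E'\|A^\top v\|_1-\|A^\top v\|_1\big)\le2\mathbb E'\|A\varsigma\|_\infty\le C\sqrt{q\Lambda}.$$
Together with (18) and Markov's inequality, this yields, uniformly in $v$,
$$\eta\|A^\top v\|_1\ge c\gamma\Lambda^{0.05}\|v_Z\|_1-O_{\rm pr}(\gamma\Lambda^{-0.05})\|v\|_1.\qquad∎$$

## F PROOF OF THEOREM 3.2

Work on the events of Lemmas E.1 and E.3. In the exact case, select the knots provided by Lemma E.1(iii). Otherwise, select any knot in each interval of length $\ell'$. For $\|\beta\|_\infty\le\eta$, define
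$$f^\beta=\mu+\sum_{j\le q}\Pi_j\Big(bG(L\,\cdot)+\sum_l\beta_{jl}\phi_l\Big),\qquad z^i(\beta)=f^\beta(X^i)-\mu-g(X^i).$$
By (12) and Lemma E.2, every knot coefficient has the sign of its plateau, and $J(f_j^\beta)\le CbL^r$. By (14),
$$\|z(\beta)-A\beta\|_\infty=o(\gamma). \tag{19}$$

*Interpolation.* Consider the compact convex sets
$$\mathcal K=\{z(\beta):\|\beta\|_\infty\le\eta\},\qquad\mathcal T=\{z:\ z^i=e^i\text{ on }Z,\ |z^i|\le\gamma\text{ off }Z\}.$$
For every $v$, Lemma E.3 and (19) give
$$\max_{z\in\mathcal K}\langle v,z\rangle\ge\eta\|A^\top v\|_1-\tfrac\gamma2\|v\|_1\ge\gamma\|v_Z\|_1-\gamma\|v_{Z^c}\|_1\ge\min_{z\in\mathcal T}\langle v,z\rangle.$$
No hyperplane strictly separates the two sets, so they intersect. Let $f=f^\beta$ correspond to a common point. Its residuals vanish on $Z$ and have the sign of $e^i$ off $Z$.

*Blockwise optimality.* Fix $j$, and take $s$ and $u$ from Lemma E.1. Each $s^i$ is a subgradient of $\rho$ at the $i$th residual of $f$. Let $f'$ differ from $f$ only in block $j$, and let $\alpha'$ and $\alpha$ be their knot coefficients in that block. Since $s$ is orthogonal to $\mathcal P$ and $|u|\le\lambda$,
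$$F(f')-F(f)\ge\sum_t\big[\lambda|\alpha'_t|-\lambda|\alpha_t|-u(t)(\alpha'_t-\alpha_t)\big]\ge-\sum_t\big[\lambda|\alpha_t|-u(t)\alpha_t\big].$$
The last sum is zero for $j>q$, because then $\alpha=0$. It is also zero in the exact case, by Lemma E.1(iii). In the remaining case $r\ge2$, and Lemma E.1(ii) and (13) bound it by
$$CbL^r\zeta n\gamma\ell^r\le C\lambda\gamma L^{2r}\ell^r=o(\lambda).$$

*The objective.* At every input, $|f-\mu-g|\le\gamma=o(\sigma)$. Also $\lambda J(f)/n\le Cqb^2$. With high probability, and with $C$ independent of $c_0$,
$$\mathcal L(f)\le P_n|f|+Cqb^2\le Cc_0.$$
This is at most $B$ when $c_0$ is small.

*The error.* By the central limit theorem, $g(X)/(c_0\sigma)$ converges to a nondegenerate normal law. Hence $\mathbb P(|\mu+g(X)|\ge c\sigma)\ge1/2$ for a small $c$, uniformly in $\mu$. With high probability, at least a third of the inputs therefore have $|f(X^i)|\ge c\sigma/2$. Thus $\Delta_n^2(f)\ge c'\sigma^2$. ∎

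**Remark F.1** (The centered formulation). Suppose $\tau=1/2$ and the errors are symmetric. Since $G(y+1/2)=-G(y)$, we may take $\mu=0$. We have $P_ng=o_{\rm pr}(\gamma)$, and (12) gives
$$\eta\|A^\top\mathbf 1\|_1/n=O_{\rm pr}\big(\eta q\sqrt{k/n}\big)=o_{\rm pr}(\gamma).$$
So (19) survives when $f^\beta$ is replaced by $f^\beta-P_nf^\beta$, and the proof produces a fit whose components can all be centered. In part (a), this is an inconsistent fixed point of the original backfitting algorithm of Zhang, Ritscher and Madrid Padilla (2023).

## G PROOF OF THEOREM 3.3

Part (a) is Theorem 3.1. For part (b), Theorem 3.2(a) applies if $\lambda\le d^{3/2}/\Lambda^6$. Otherwise $\lambda/n^{1/3}\to\infty$, and the remainder in Lemma C.3 is $o_{\rm pr}(\lambda d/n)$. It then suffices to find $f_0$ for which a global minimizer $f$ has error at least $c\lambda d/n$.

For a small constant $c_2$, put
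$$L=\lceil\sqrt{n/\lambda}\rceil,\qquad a=c_2/L,\qquad f_{0j}(x)=a\sin(2\pi Lx).$$
Then $V=4c_2d\le d$ and $a^2\asymp c_2^2\lambda/n$. The constants $c,C$ below do not depend on $c_2$, and all bounds hold with high probability.

By (4) and Chebyshev's inequality, $\mathcal L(f)\le\mathcal L(0)\le Cda^2\to0$. In particular, $f\in\mathcal B_0$ and $\delta=f-f_0\in\mathcal G$. Lemma C.3 with $\theta=c_2^2$, together with (4), gives
$$\mathcal L(f)\ge\frac\lambda n\big[J(f)-c_2^2(J(f)+V)-o_{\rm pr}(d)\big].$$
Hence $J(f)\le Cc_2^2d$.

Since $|\int f_j(x)\sin(2\pi Lx)\,dx|\le J(f_j)/L$, for small $c_2$ we obtain
$$\sum_{j\ge1}P|\delta_j|\ge\frac{da}2-\frac{J(f)}L\ge\frac{da}4.$$
Jensen's inequality and Lemma C.1 give $P\Psi(\delta)\ge cda^2$. A second use of Lemma C.3 yields
$$\Delta_n^2(\delta)\ge\tfrac12P\Psi(\delta)-c_2^2\frac\lambda n\big(J(f)+V\big)-o_{\rm pr}\Big(\frac{\lambda d}n\Big)\ge\big(cc_2^2-Cc_2^3-o_{\rm pr}(1)\big)\frac{\lambda d}n.$$
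Taking $c_2$ small completes the proof. ∎

## H RELATED WORKS

### H.1 Review of Additive Models and Quantile Trend Filtering

Sadhanala and Tibshirani (2019) developed the least squares theory of additive trend filtering. Madrid Padilla and Chatterjee (2022) established risk bounds in the loss $\Delta_n^2$ for univariate quantile trend filtering, and Ghoshal and Chatterjee (2026) obtained pointwise results for $r=1$. These risk bounds, like those for QATF, concern exact minimizers. Zhan (2026) obtains minimax rates in additive quantile models by online functional gradient descent, which does not use block minimization.

### H.2 Review of Coordinate Descent for the Check Loss

Tseng (2001) passes from coordinatewise minima to stationary points under a regularity condition, which the check loss need not satisfy. Stalling of coordinate descent in linear median and quantile regression is well known; see Wu and Lange (2008), Kim and Basu (2025), and Naik and Kundu (2026). The question studied here is how large the statistical error of a stalled fit can be when each block is nonparametric.

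### H.3 Review of Guarantees for Nonglobal Solutions

Loh and Wainwright (2015) show that all stationary points of certain nonconvex problems are statistically accurate. Zhang, Wainwright and Jordan (2017) construct inaccurate local minima in sparse regression. We borrow their viewpoint. In our setting the objective is convex, and the spurious solutions arise from the observations that the fit interpolates.
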